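\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ep}{\mathcal{E}}
\newcommand{\Eh}{\widehat{\mathcal{E}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hs}{\mathcal{H}}

\title{On the Exponential Sample Complexity of\\ Multicalibration Gradient Boosting with Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multicalibration gradient boosting repeatedly refits a model on one sample, with the current prediction as an extra feature. For finitely many weak learners, its population multicalibration error is known to decay polynomially in the sample size $n$ under regularity conditions. For a ball of a reproducing kernel Hilbert space, the known generalization bound grows exponentially with the number of rounds, and removing this growth was left as an open problem. We show that it cannot be removed. With Gaussian kernel ridge logistic regression as the inner learner, there are distributions on which the population error is $\Omega(1/\log n)$ in every round, so no stopping rule gives a polynomial rate. With exact loss minimization over a kernel ball, we construct a kernel for which the error is $\Omega(1/\sqrt{\log n})$ in every round. Both results hold for classes whose metric entropy is an arbitrarily small power of the resolution. We prove matching upper bounds for all bounded Lipschitz kernels. The worst-case sample complexity of reaching error $\varepsilon$ is therefore $\exp(\Theta(1/\varepsilon))$ with a ridge penalty and $\exp(\Theta(1/\varepsilon^2))$ with a norm constraint, although other algorithms need only polynomially many samples.
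\end{abstract}

\section{Introduction}
A predictor is multicalibrated if its residuals are uncorrelated with a class of tests that may depend on both the features and the prediction \citep{hebert2018}. A practical way to pursue this property is to append the current prediction to the features and fit a correction by loss minimization \citep{jin2025}. Multicalibration gradient boosting repeats this step over several rounds. It does not discretize the predictions, and it is the basis of the production system MCGrad \citep{tax2026}.

\citet{haimovich2026} analyzed this procedure. They proved that the best empirical multicalibration error over $T$ rounds is $O(1/\sqrt T)$. For the log-loss and $p$ bounded Lipschitz weak learners, they also proved a population bound of order $(p/n)^{1/6}$, up to logarithms, when $T$ is suitably chosen.

\textbf{Finite versus Infinite Weak-Learner Classes.} Their population bound covers the set of $T$-round predictors one round at a time. Each round can magnify an earlier approximation error by a factor $\Gamma>1$, so the first round must be covered at resolution about $\Gamma^{-T}$. In dimension $p$, this costs only $O(pT\log\Gamma)$ in entropy. For a ball of a reproducing kernel Hilbert space (RKHS) with sup-norm entropy $O(\varepsilon^{-a})$, it costs $\Gamma^{aT}$. \citet[Appendix C.5]{haimovich2026} point this out and leave open the problem of handling such classes by an argument that avoids the compounding. There is reason to expect such an argument: a single fit over a kernel ball generalizes at rate $n^{-1/2}$, and $T$ rounds of ordinary boosting only enlarge the ball by a factor $T$. Is the exponential growth an artifact of the proof? If it is real, can early stopping avoid it? And what is the true rate?

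In this paper, we answer these questions for the log-loss and the two standard ways of regularizing a kernel fit. For a ridge penalty, we prove that the error can be $\Omega(1/\log n)$ in all rounds simultaneously (Theorem~\ref{thm:gauss}). This holds for the Gaussian kernel, with any fixed penalty and any fixed step size. For a norm constraint, which is the setting of the open problem, we construct a kernel for which the error is $\Omega(1/\sqrt{\log n})$ in all rounds (Theorem~\ref{thm:ball}). In that example the generalization gap reaches a constant within $O(\log n)$ rounds, so its dependence on $T$ is indeed exponential. The entropy exponent $a>0$ is arbitrary in both theorems. Finally, we show that early stopping attains these two rates for every bounded Lipschitz kernel (Theorem~\ref{thm:upper}), so both lower bounds are tight up to constant factors.

\section{Related Work}
\textbf{Multicalibration via Boosting.} The closest work is \citet{haimovich2026}, whose algorithm and error measure we use. Earlier boosting methods round the predictions in each round \citep{hebert2018,globus2023}. For the squared loss, \citet{globus2026} analyze boosting without intermediate rounding. They bound its sample complexity by the pseudo-dimension of the $T$-round class, control this dimension for weak learners with short arithmetic descriptions, and give an example explaining the need for such a restriction. \citet{ye2026} give convergence and finite-sample guarantees for an auditing-based variant, and observe experimentally that early stopping matters. Our results determine the worst-case error of the actual iterates, under optimal stopping, for smooth kernel learners.

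\textbf{Sample Complexity of Multicalibration.} The minimax sample complexity for finite group families is polynomial \citep{collina2026,noarov2026}. For tests in an RKHS ball, online methods achieve average error $O(n^{-1/2})$ \citep{vovk2007,dwork2024,farina2026}. Our lower bounds therefore concern the algorithm, and not the statistical problem. In this respect they resemble the lower bounds for full-batch gradient descent in stochastic convex optimization \citep{amir2021,schliserman2024}, where a specially designed loss makes the iterates overfit. Here the loss is the log-loss and, in Theorem~\ref{thm:gauss}, the kernel is standard.

\textbf{Label Leakage and Composed Classes.} It is well known that in-sample predictions leak labels when reused as features. This is the reason for held-out predictions in stacking \citep{wolpert1992} and for the ordering principle of CatBoost \citep{prokhorenkova2018}. We show that feedback amplifies even a polynomially small leak, before the training error has had time to become polynomially small. Products of per-layer norms also appear in upper and lower bounds on the capacity of deep networks \citep{bartlett2017,golowich2018}. A lower bound on the capacity of a class does not imply that a given algorithm overfits, which is what we need to prove.

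\section{Preliminaries and Problem Setup}\label{sec:setup}
\textbf{Multicalibration and Notation.} The sample $(x_i,y_i)_{i\le n}$ is drawn i.i.d.\ from a distribution $\mathcal D$ on $\X\times\{0,1\}$. A predictor $f:\X\to\R$ outputs a logit, which we call a score. We write $\phi(u)=1/(1+e^{-u})$ for the sigmoid, $L(y,u)=\log(1+e^u)-yu$ for the log-loss, and $V(f)=\frac1n\sum_iL(y_i,f(x_i))$ for the average training loss. We will often use the elementary bounds
\begin{equation}\label{eq:sigmoid}
|\phi''|\le\phi'\le\tfrac14,\qquad \phi'(u+v)\le e^{|v|}\phi'(u),\qquad \phi'(u)\le|y-\phi(u)|\le L(y,u).
\end{equation}
The weak learners are the functions $\langle\theta,b(x,u)\rangle$, where $b:\X\times\R\to\Hs$ is a feature map into a separable Hilbert space. The population and empirical multicalibration errors are the vectors
\[
\Ep(f)=\E_{\mathcal D}\big[(y-\phi(f(x)))\,b(x,f(x))\big],\qquad
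\Eh(f)=\frac1n\sum_{i=1}^n(y_i-\phi(f(x_i)))\,b(x_i,f(x_i)).
\]
Thus $\|\Ep(f)\|$ is the largest correlation between the residual and a weak learner with $\|\theta\|\le1$. The case $\Hs=\R^p$ is the setting of \citet{haimovich2026}.

\textbf{The Algorithm and Its Oracles.} We study Algorithm~\ref{alg:main}, which is their Algorithm 1 with unit rescaling weights. In round $t$, the oracle works with the objective
\[
V_t(\theta)=\frac1n\sum_{i=1}^nL\big(y_i,f_t(x_i)+\langle\theta,b(x_i,f_t(x_i))\rangle\big).
\]
The \emph{ridge oracle} with penalty $\lambda>0$ minimizes $V_t(\theta)+\frac\lambda2\|\theta\|^2$. The \emph{ball oracle} with radius $B>0$ minimizes $V_t(\theta)$ subject to $\|\theta\|\le B$. Both are exact. The parameters $\eta$, $\lambda$ and $B$ do not depend on $n$.

\begin{algorithm}[h]
\caption{Multicalibration Gradient Boosting with a Kernel Oracle}\label{alg:main}
\begin{algorithmic}[1]
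\Require Sample $(x_i,y_i)_{i\le n}$, initial predictor $f_0$, step size $\eta\in(0,1]$.
\For{$t=0,1,2,\dots$}
\State Obtain $\theta_t$ from the oracle, and let $h_t(x,u)=\langle\theta_t,b(x,u)\rangle$.
\State Set $f_{t+1}(x)=f_t(x)+\eta\,h_t(x,f_t(x))$.
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Optimality and Descent.} Let $u_{t,i}=f_t(x_i)$, and let $r_{t,i}=y_i-\phi(u_{t,i}+h_t(x_i,u_{t,i}))$ be the residual after a full step. It is nonzero and has the sign of $2y_i-1$. For both oracles there is a multiplier $\lambda_t\ge0$ with
\begin{equation}\label{eq:kkt}
\lambda_t\theta_t=\frac1n\sum_{i=1}^nr_{t,i}\,b(x_i,u_{t,i}).
\end{equation}
For the ridge oracle, $\lambda_t=\lambda$. For the ball oracle with $\|b\|\le1$, a nonzero right-hand side forces $\|\theta_t\|=B$ and $0<\lambda_t\le1/B$. By \eqref{eq:kkt}, the convex function $\tau\mapsto V_t(\tau\theta_t)$ has derivative $-\lambda_t\|\theta_t\|^2$ at $\tau=1$. Its derivative on $[0,1]$ is no larger, so
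\begin{equation}\label{eq:descent}
V(f_{t+1})\le V(f_t)-\eta\lambda_t\|\theta_t\|^2 .
\end{equation}

\section{Main Results}\label{sec:main}
This section states the two lower bounds. They are proved in Appendix~\ref{app:lower}.

\textbf{Proof Techniques and What Is New.} The proofs have three ingredients specific to this problem. (i) On a small simplex of feature vectors, the first round makes the training set separable by its own scores, and later rounds keep stretching the scores between the two classes. (ii) For the Gaussian kernel, the optimality condition \eqref{eq:kkt} bounds the curvature of the updates by their stretching, once both are summed over rounds. A bounded-distortion argument, of the kind used in one-dimensional dynamics \citep{demelo1993}, then controls the predictor for an unlimited number of rounds. (iii) For the ball oracle, a two-point instance converges at rate $1/\sqrt T$ while using almost none of the norm budget, which leaves the budget free to amplify the leak.

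We use the following conditions.
\begin{itemize}
\item[(K1)] \textbf{Bounded Lipschitz features.} $\|b(x,u)\|\le1$ and $\|b(x,u)-b(x,u')\|\le L_b|u-u'|$.
\item[(K2)] \textbf{Fixed initial predictor.} $f_0$ does not depend on the sample, and $|f_0|\le F$.
\item[(K3)] \textbf{Polynomial entropy.} The class $\{\langle\theta,b\rangle:\|\theta\|\le1\}$ has an $\varepsilon$-cover of log-size $O(\varepsilon^{-a})$ in the supremum norm on $\X\times\R$.
\end{itemize}
Both lower bounds use one compact subset of $\ell_2$. For $a>0$ and orthonormal vectors $e_{l,j}$, let
\[
\X_a=\{0\}\cup\{\delta_le_{l,j}:l\ge1,\ 1\le j\le2^l\},\qquad\delta_l=2^{-1-2l/a}.
\]
In this section and Appendix~\ref{app:lower}, $c$ and $C$ denote positive constants that depend only on $a$, $\eta$, and $\lambda$ or $B$. They may change from line to line, and $n$ is assumed large enough in terms of the same parameters.

\subsection{A Lower Bound for the Gaussian Kernel}
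As in MCGrad, we give the learner the predicted probability as its extra feature. Let $b$ be the canonical feature map of the Gaussian kernel
\begin{equation}\label{eq:gauss}
K\big((x,u),(x',u')\big)=\exp\Big(-\tfrac12\|x-x'\|^2-\tfrac12(\phi(u)-\phi(u'))^2\Big),\qquad x,x'\in\X_a .
\end{equation}

\begin{theorem}[Gaussian Kernel]\label{thm:gauss}
Fix $a>0$ and $\eta\in(0,1]$. The kernel \eqref{eq:gauss} satisfies (K1) with $L_b=1/4$, and (K3). Use the ridge oracle with any $\lambda>0$, or the ball oracle with any $B\le2/\eta$. For every large enough $n$, there are a distribution $\mathcal D$ and an initial predictor satisfying (K2) with $F=C$ such that, with probability at least $1-1/n$,
\[
\inf_{t\ge0}\|\Ep(f_t)\|\ge\frac{c}{\log n}.
\]
\end{theorem}

The bound holds in all rounds at once. It thus applies to every stopping rule, including one that knows $\mathcal D$. The kernel and its domain are fixed, and only $\mathcal D$ and $f_0$ depend on $n$.

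\emph{Proof idea.} The initial scores are $\pm\sigma,\pm2\sigma,\pm4\sigma,\dots,\pm1$, where $\sigma$ is polynomially small. Labels are fair coins at $\pm\sigma$, and agree with the sign of the score elsewhere. In the first round, each training point moves itself by much more than $\sigma$ toward its own label. The training set is then separable, and it stays so. Unseen points are moved by a common increasing map of their initial score, and we show that near zero this map always behaves like a dilation. No dilation calibrates the distribution. Under a moderate one, some score $2^j\sigma$ is still underconfident and carries mass of order $1/\log n$. Under a large one, the two groups of fair coins receive different predictions.

\subsection{Is the Exponential Dependence on the Number of Rounds Necessary?}
The ball oracle can be slower still. Add two points $z_+,z_-$ to $\X_a$, put $\gamma=2/\eta-1$, and define a feature map into $\ell_2\oplus\R\oplus\R$ by
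\begin{equation}\label{eq:second}
b(x,u)=\big(x,\ \phi(u)-\tfrac12,\ 0\big)\quad(x\in\X_a),\qquad b(z_\pm,u)=\big(0,\ 0,\ \pm\phi(u)^\gamma\big).
\end{equation}
On $\X_a$, a weak learner is simply a linear function of $x$ and the centered predicted probability.

\begin{theorem}[Ball Oracle]\label{thm:ball}
Fix $a>0$, $\eta\in(0,1]$ and $B>0$. The map \eqref{eq:second} satisfies (K1) with $L_b=1$, and (K3). For every large enough $n$, there are a distribution $\mathcal D$, an initial predictor satisfying (K2) with $F=1$, and an integer $T_*=\Theta(\log n)$ such that, with probability at least $1-1/n$, the ball oracle gives:
\begin{enumerate}
\item \textbf{Slow start:} $\|\Ep(f_t)\|\ge c/\sqrt{\log n}$ for all $t\le T_*$.
\item \textbf{Permanent overfitting:} $\|\Ep(f_t)\|\ge c$ for all $t\ge T_*$.
\item \textbf{Constant generalization gap:} $\|\Ep(f_t)-\Eh(f_t)\|\ge c$ for some $t\le2T_*$.
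\end{enumerate}
\end{theorem}

Part 3 settles the open problem in the negative. Suppose that, for some $\beta>0$ and some nondecreasing function $G$, the generalization gap of the first $T$ iterates were at most $G(T)n^{-\beta}$ with probability $1/2$, for all $\mathcal D$ and all $|f_0|\le1$. Then $G(2T_*)\ge cn^\beta$ for all large $n$, and so $G(T)=e^{\Omega(T)}$. This conclusion does not depend on how the bound is proved.

\emph{Proof idea.} After the first round, the noisy training points are separable. The oracle then spends a constant share of its budget on the coefficient of $\phi(u)-\frac12$, which multiplies small scores by a constant factor in each round. It remains to keep the error large during these $O(\log n)$ rounds. The exponent $\gamma$ is chosen so that the difference between the scores of $z_+$ and $z_-$ changes sign in each round and nearly keeps its magnitude. A difference of size $\varepsilon$ then survives for order $\varepsilon^{-2}$ rounds.

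\section{Matching Upper Bounds and Sample Complexity}\label{sec:upper}
Early stopping attains both rates, even without the entropy condition (proof in Appendix~\ref{app:upper}).

\begin{theorem}[Upper Bounds]\label{thm:upper}
Assume (K1)--(K2) and fix $\eta\in(0,1]$. There are constants $c,C>0$, depending only on $L_b$, $F$, $\eta$, and $\lambda$ or $B$, such that the following holds for large enough $n$ and every $\mathcal D$. Let $T=\lfloor c\log^2n\rfloor$ for the ridge oracle and $T=\lfloor c\log n\rfloor$ for the ball oracle, and let $t^*$ minimize $\|\Eh(f_t)\|$ over $t<T$. With probability at least $1-1/n$,
\[
\|\Ep(f_{t^*})\|\le\frac C{\log n}\quad\text{(ridge)},\qquad\qquad\|\Ep(f_{t^*})\|\le\frac C{\sqrt{\log n}}\quad\text{(ball)}.
\]
\end{theorem}

\emph{Proof outline.} We follow the round-by-round covering argument of \citet[Lemma C.2]{haimovich2026}, with two changes. We use the dimension-free covers of \citet{zhang2002}, and we measure the magnification by the path length $\eta\sum_{t<T}\|\theta_t\|$. Uniform convergence holds while the path length is a small multiple of $\log n$. The path length is $O(\sqrt T)$ for the ridge oracle and $O(T)$ for the ball oracle, which explains the two rates.

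Let $n(\varepsilon)$ be the smallest sample size from which on, for every $\mathcal D$ and every $f_0$ satisfying (K2), some iterate has population error at most $\varepsilon$ with probability at least $1/2$. Here $F$ is a large enough constant. The three theorems give the following.

\begin{corollary}[Sample Complexity]
As $\varepsilon\to0$, we have $n(\varepsilon)=\exp(\Theta(1/\varepsilon))$ for the ridge oracle with the Gaussian kernel \eqref{eq:gauss}, and $n(\varepsilon)=\exp(\Theta(1/\varepsilon^2))$ for the ball oracle with the features \eqref{eq:second}. For each oracle, no feature map satisfying (K1) gives a larger order of $\log n(\varepsilon)$.
\end{corollary}

\begin{remark}[Fresh Batches]
The usual stochastic gradient calculation gives a polynomial rate under the same assumptions. Split the sample into $T=\lfloor\sqrt n\rfloor$ batches of size at least $T$. Take $\eta=1$, and let $\theta_t$ be the empirical error vector of $f_t$ on a new batch. Given $f_t$, the expected population loss changes by at most $-\|\Ep(f_t)\|^2+\frac18(\|\Ep(f_t)\|^2+1/T)$, because $\phi'\le1/4$. Summing over rounds shows that a uniformly chosen iterate has expected error $O(n^{-1/4})$.
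\end{remark}

\section{Conclusion}
The polynomial population guarantee for multicalibration gradient boosting does not extend from finite classes to kernel classes of polynomial entropy. Feeding predictions back amplifies the influence of each label on its own score, and the resulting overfitting can start before the error is polynomially small. The worst-case rates under optimal stopping are $\Theta(1/\log n)$ for the ridge oracle and $\Theta(1/\sqrt{\log n})$ for the ball oracle.

\textbf{Limitations and Future Work.} Our results cover the log-loss with unit rescaling weights and fixed regularization. They do not cover a penalty that vanishes with $n$, or tree ensembles. The hard distributions depend on $n$ and span polynomially many dimensions. We do not know whether Sobolev kernels in a fixed dimension behave in the same way. For the Gaussian kernel with the ball oracle, our bounds leave a gap between $1/\log n$ and $1/\sqrt{\log n}$. It would also be useful to know whether computing the prediction feature out of fold restores a polynomial rate.

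\appendix

\section{Proofs for Section~\ref{sec:main}}\label{app:lower}
Appendix~\ref{app:classes} verifies (K1) and (K3). Appendices~\ref{app:instance}--\ref{app:tests} prove Theorem~\ref{thm:gauss}, and Appendix~\ref{app:ball} proves Theorem~\ref{thm:ball}.

\subsection{The Two Weak-Learner Classes}\label{app:classes}
\emph{Overview.} Few points of $\X_a$ lie far from the origin, and the dependence on the score has very small entropy at each of them.

\textbf{The Gaussian RKHS.} Let $\kappa(z)=e^{-z^2/2}$ and $\omega(q)=\kappa(q-\frac12)$. The functions $\chi_j(q)=\omega(q)(q-\frac12)^j/\sqrt{j!}$, $j\ge0$, form an orthonormal basis of the RKHS of $\kappa(q-q')$ on $[0,1]$ \citep{steinwart2006}. The RKHS of \eqref{eq:gauss} is the tensor product of this space, evaluated at $q=\phi(u)$, with the Gaussian RKHS on $\X_a$.

\textbf{Condition (K1).} For \eqref{eq:gauss}, we have $\|b\|=1$ and
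\[
\|b(x,u)-b(x',u')\|^2=2-2K\le\|x-x'\|^2+(\phi(u)-\phi(u'))^2,
\]
so $L_b=1/4$. For \eqref{eq:second}, use $\|x\|\le1/2$ and $(\phi^\gamma)'=\gamma\phi^\gamma(1-\phi)\le1$.

\textbf{Condition (K3).} In both classes, a function $h$ in the unit ball satisfies $|h(x,u)-h(0,u)|\le\|x\|$ on $\X_a$. It therefore suffices to approximate $h(x,\cdot)$ within $\varepsilon/2$ at the origin, at $z_\pm$ if present, and at the $O(\varepsilon^{-a/2})$ points with $\|x\|>\varepsilon/2$. For \eqref{eq:second}, each such function has at most two bounded parameters. For \eqref{eq:gauss}, it equals $\sum_j\beta_j\chi_j(\phi(\cdot))$ with $\sum_j\beta_j^2\le1$, and we may keep $O(\log(1/\varepsilon))$ terms because $|\chi_j|\le2^{-j}$. Rounding the parameters gives a cover of log-size $O(\varepsilon^{-a/2}\log^2(1/\varepsilon))=O(\varepsilon^{-a})$.

\textbf{Vertices.} From now on, fix $l=\lceil4\log_2n\rceil$ and $\delta=\delta_l$, so that $\log(1/\delta)=\Theta(\log n)$. We call the $2^l\ge n^4$ points $\delta e_{l,j}$ \emph{vertices}. A vertex is \emph{unseen} if it does not occur in the sample.

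\subsection{The Instance for Theorem~\ref{thm:gauss}}\label{app:instance}
\emph{Overview.} The vertices are equidistant. Each update is therefore one function of the score, common to all vertices, plus a correction at each training point in the direction of its label. These corrections separate the training set in the first round.

\textbf{The Distribution.} For the ball oracle, let $\mu=1/6$. For the ridge oracle, let $\mu=\min\{1,\lambda\}/6$ and define $B=1$. Put $N=\lceil\log_2(n^2/\delta^2)\rceil=\Theta(\log n)$ and $\sigma=2^{-N}$. Draw an initial score $S$ and a label as follows.
\begin{itemize}
\item \emph{Noise:} $S=\pm\sigma$, each with probability $\mu$. The label is a fair coin.
\item \emph{Signal:} $S=\pm2^j\sigma$ for $1\le j\le N$, each with probability $\mu/N$, and $S=\pm\log(1/\mu)$, each with probability $\frac12-2\mu$. The label is $\mathbf 1\{S>0\}$.
\end{itemize}
Assign $n^3$ vertices to each of these $2N+4$ values, using disjoint sets. Given $S$, let $x$ be uniform on its set, independently of the label. Define $f_0$ to equal the assigned value on each set, and zero elsewhere.

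Let $I_+$ index the training points with $(S,y)=(-\sigma,1)$, and $I_-$ those with $(S,y)=(\sigma,0)$. Each vertex has mass at most $n^{-3}$. The initial loss lies in $[0,1]$ and has mean at most $4\mu+\log(1+\mu)\le5\mu$. By a union bound and Hoeffding's inequality, with probability at least $1-1/n$,
\begin{equation}\label{eq:event}
x_1,\dots,x_n\text{ are distinct},\qquad|I_+|,|I_-|\ge\mu n/4,\qquad V(f_0)\le6\mu\le1 .
\end{equation}
The rest of the proof is deterministic, given \eqref{eq:event}. The setting is symmetric under the reflection $(u,y)\mapsto(-u,1-y)$.

We have $\|\theta_t\|\le B$ in every round. For the ridge oracle, this follows from \eqref{eq:sigmoid}--\eqref{eq:descent}:
\[
\lambda\|\theta_t\|\le\frac1n\sum_i|r_{t,i}|\le V_t(\theta_t)\le V(f_t)\le V(f_0)\le\lambda .
\]

\textbf{Reduction to One Dimension.} Let $\rho=e^{-\delta^2}$ and $q_{t,i}=\phi(u_{t,i})$. The Gram matrix of the training features is $\rho[\kappa(q_{t,i}-q_{t,j})]_{ij}+(1-\rho)I$. It is positive definite, so the right-hand side of \eqref{eq:kkt} is nonzero. Hence $0<\lambda_t\le C$ for both oracles. Define
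\[
\alpha_{t,i}=\frac{r_{t,i}}{n\lambda_t},\qquad g_t(u)=\rho\sum_i\alpha_{t,i}\,\kappa(\phi(u)-q_{t,i}),\qquad k_{t,i}=(1-\rho)\alpha_{t,i}.
\]
By \eqref{eq:kkt}, $h_t(x,\cdot)=g_t$ at every unseen vertex $x$, and
\begin{equation}\label{eq:split}
h_t(x_i,u_{t,i})=g_t(u_{t,i})+k_{t,i},\qquad(1-\rho)\sum_i\alpha_{t,i}^2\le\|\theta_t\|^2 .
\end{equation}
Let $\psi_t(u)=u+\eta g_t(u)$. Applying (K1) at an unseen vertex and using $\eta B\le2$, we get
\begin{equation}\label{eq:psi}
|\psi_t(u)-u|\le2,\qquad\tfrac12\le\psi_t'(u)\le\tfrac32 .
\end{equation}
Put $\Phi_t=\psi_{t-1}\circ\dots\circ\psi_0$, with $\Phi_0$ the identity. Then $f_t=\Phi_t\circ f_0$ on the unseen vertices, while $u_{t+1,i}=\psi_t(u_{t,i})+\eta k_{t,i}$ on the sample.

\begin{lemma}[Separation]\label{lem:sep}
For every $t\ge1$, the points of $I_+$ share a score $u_t^+$, which is the smallest among training points with label $1$. The points of $I_-$ share a score $u_t^-$, which is the largest among those with label $0$. Moreover,
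\[
u_t^-<\Phi_t(-2\sigma)<\Phi_t(2\sigma)<u_t^+,\qquad\text{and}\qquad\psi_t'\ge1\ \text{ on }[u_t^-,u_t^+].
\]
\end{lemma}
\begin{proof}
We first show that a round preserves the order of points with the same label. Drop the index $t$ and write $h_i=g(u_i)+k_i$. Suppose that $y_i=y_j$ and $u_i\le u_j$, but $u_i+\eta h_i>u_j+\eta h_j$. Since $\eta\le1$, also $u_i+h_i>u_j+h_j$. Then $r_i<r_j$, so $k_i<k_j$ and $\psi(u_i)+\eta k_i<\psi(u_j)+\eta k_j$, a contradiction. In particular, equal scores stay equal. This proves the claims about $I_\pm$, since they hold at $t=0$.

For $i\in I_+$, we have $r_{0,i}\ge\phi(-1-B)$. As $1-\rho\ge\delta^2/2$ and $\lambda_0\le C$, this gives $\eta k_{0,i}\ge c\delta^2/n>5\sigma$. By \eqref{eq:psi}, $u_1^+>\psi_0(-\sigma)+5\sigma>\psi_0(2\sigma)$. The inequality $u_t^+>\Phi_t(2\sigma)$ persists because $\psi_t$ is increasing and $k_{t,i}>0$. The bound on $u_t^-$ is symmetric. Finally,
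\begin{equation}\label{eq:slope}
g_t'(u)=\rho\,\phi'(u)\sum_i\alpha_{t,i}\,(q_{t,i}-\phi(u))\,\kappa(\phi(u)-q_{t,i}),
\end{equation}
and every term is nonnegative when $u\in[u_t^-,u_t^+]$.
\end{proof}

\subsection{Bounded Distortion}\label{app:dist}
\emph{Overview.} We show that $\Phi_t$ resembles a dilation near zero, uniformly in $t$. Around the image of zero, $g_t$ has one part that stretches the scores and another that shifts them. Both parts have curvature. The main step, Lemma~\ref{lem:drift}, bounds the total shift by the total stretch over any interval of rounds.

For $t\ge1$, let $\bar u_t=\Phi_t(0)$, $\bar q_t=\phi(\bar u_t)$ and $p_t=\phi'(\bar u_t)$. Define
\[
Q_t=\rho\sum_i\alpha_{t,i},\qquad D_t=\rho\sum_i|\alpha_{t,i}|\,|q_{t,i}-\bar q_t|,\qquad A_t=\eta p_tD_t,\qquad M_t=\eta p_t^2|Q_t| .
\]
Here $A_t$ measures the stretch and $M_t$ the shift.

\begin{lemma}[One Round]\label{lem:local}
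For $t\ge1$:
\begin{enumerate}
\item[(i)] $|g_t(u)-Q_t\kappa(\phi(u)-\bar q_t)|\le D_t$ for all $u$;
\item[(ii)] $\psi_t'(\bar u_t)\ge1+A_t/2$;
\item[(iii)] $|\psi_t''(u)|\le C(A_t+M_t)$ whenever $|u-\bar u_t|\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
On $[-1,1]$ we have $\frac12\le\kappa\le1$, $|\kappa'(z)|\le|z|$, $|\kappa''|\le1$ and $|\kappa'''|\le2$. Part (i) follows by replacing each $q_{t,i}$ with $\bar q_t$ in the definition of $g_t$. Part (ii) follows from \eqref{eq:slope}, since all its terms are nonnegative at $\bar u_t$.

For (iii), write $g_t=\tilde g\circ\phi$. The same replacement gives $|\tilde g'(q)|\le|Q_t||q-\bar q_t|+D_t$ and $|\tilde g''(q)|\le|Q_t|+2D_t$. If $|u-\bar u_t|\le1$, then each of $\phi'(u)$, $|\phi''(u)|$ and $|\phi(u)-\bar q_t|$ is at most $ep_t$. Hence
\[
|g_t''(u)|\le e^2p_t^2(|Q_t|+2D_t)+ep_t(ep_t|Q_t|+D_t)\le C(p_t^2|Q_t|+p_tD_t).\qedhere
\]
\end{proof}

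\begin{lemma}[Shift versus Stretch]\label{lem:drift}
For every finite interval $J$ of positive integers, $\sum_{t\in J}M_t\le C+C\sum_{t\in J}A_t$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:sep} and the signs of the $k_{t,i}$, the margins $u_t^+-\bar u_t$ and $\bar u_t-u_t^-$ are nondecreasing for $t\ge1$. So $J$ splits into an interval on which both margins are at most $1$, and an interval on which a fixed one of them exceeds $1$. We treat the two separately.

\textbf{Small Margins.} Here we use the mean residual as a potential. The points of $I_-$ have loss at least $\bar u_t-1$, and those of $I_+$ have loss at least $-\bar u_t-1$. Since $V(f_t)\le6\mu$, \eqref{eq:event} gives $|\bar u_t|\le25$. Thus $p_t\ge c$ and $|u_t^\pm|\le26$.

Fix a round and drop its index. Let $h_i=g(u_i)+k_i$ and
\[
R(\tau)=\frac1n\sum_i\big(y_i-\phi(u_i+\tau h_i)\big),\qquad0\le\tau\le1 .
\]
Then $R(0)$ and $R(\eta)$ are the mean residuals before and after the round. Also $R(1)=\lambda_tQ/\rho$ has the sign of $Q$. By \eqref{eq:sigmoid} and \eqref{eq:split},
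\[
\frac1n\sum_i\phi'(u_i+\tau h_i)|k_i|\le\frac{e^B}n\sum_i|r_i||k_i|=e^B\lambda_t(1-\rho)\sum_i\alpha_i^2\le e^B\lambda_t\|\theta_t\|^2 .
\]
Together with Lemma~\ref{lem:local}(i), this gives
\[
|R'(\tau)+W(\tau)Q|\le Z:=D+e^B\lambda_t\|\theta_t\|^2,\qquad W(\tau)=\frac1n\sum_i\phi'(u_i+\tau h_i)\kappa(q_i-\bar q).
\]
We have $W\le1/4$, and the points of $I_+$ alone give $W\ge c_1$ for a constant $c_1>0$.

By symmetry, assume $Q\ge0$. If $c_1Q\ge Z$, then $R'\le-(c_1Q-Z)\le0$ on $[0,1]$. Hence $R(\eta)\ge R(1)\ge0$ and $|R(0)|-|R(\eta)|\ge\eta(c_1Q-Z)$. If $c_1Q<Z$, then $|R'|\le CZ$, so $|R(0)|-|R(\eta)|\ge-C\eta Z$. In both cases,
\[
c_1\eta|Q|\le|R(0)|-|R(\eta)|+C\eta Z .
\]
Now sum over the interval. The mean residuals telescope and are bounded by $1$. By \eqref{eq:descent}, $\sum_t\eta\lambda_t\|\theta_t\|^2\le1$. Finally, $\eta D_t\le CA_t$ and $M_t\le\eta|Q_t|$, which gives the claim.

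\textbf{A Large Margin.} Here we use a bounded function of $\bar u_t$ as a potential. By symmetry, assume $\bar u_t-u_t^->1$. Every point with label $0$ then has $\bar q_t-q_{t,i}\ge p_t/e$, and therefore $Q_t\ge-eD_t/p_t$. Let $\Delta_t=\bar u_{t+1}-\bar u_t$, with positive and negative parts $\Delta_t^+$ and $\Delta_t^-$. Lemma~\ref{lem:local}(i) gives $|\Delta_t-\eta Q_t|\le\eta D_t$. Consequently,
\begin{equation}\label{eq:large}
p_t^2\Delta_t^-\le3A_t,\qquad M_t\le p_t^2(\Delta_t^++\Delta_t^-)+A_t .
\end{equation}
The function $\Xi(u)=\int_{-\infty}^u\phi'(v)^2\,dv$ takes values in $[0,1]$. Since $|\Delta_t|\le2$, \eqref{eq:sigmoid} gives
\[
\Xi(\bar u_{t+1})-\Xi(\bar u_t)\ge e^{-4}p_t^2\Delta_t^+-e^4p_t^2\Delta_t^- .
\]
Summing over the interval yields $\sum_tp_t^2\Delta_t^+\le e^4+e^8\sum_tp_t^2\Delta_t^-$. The claim follows from \eqref{eq:large}.
\end{proof}

Let $G_t=\Phi_t'(0)$. By \eqref{eq:psi} and Lemma~\ref{lem:local}(ii), $G_0=1$, $\frac12\le G_1\le G_2\le\cdots$, and $G_{t+1}\le\frac32G_t$.

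\begin{lemma}[Bounded Distortion]\label{lem:dist}
There is a constant $d_0\in(0,1/4]$ such that, for every $t\ge0$,
\[
G_t/4\le\Phi_t'(s)\le4G_t\qquad\text{whenever }|s|\le d_0/G_t .
\]
\end{lemma}
\begin{proof}
The case $t=0$ is trivial, so fix $t\ge1$. Let $\beta_j=\sup_{|u-\bar u_j|\le1}|\psi_j''(u)/\psi_j'(u)|$. For $j\ge1$, Lemma~\ref{lem:local}(iii) gives $\beta_j\le C(A_j+M_j)$.

For each $i\ge0$, the indices $1\le j<t$ with $2^{-i-1}G_t<G_j\le2^{-i}G_t$ form an interval $J_i$. Over this interval, $\prod_j(1+A_j/2)\le\prod_jG_{j+1}/G_j\le3$. Each $A_j$ is at most $1$, so $\sum_{j\in J_i}A_j\le5$. Lemma~\ref{lem:drift} now gives $\sum_{j\in J_i}\beta_j\le C$. Summing over $i$,
\[
\sum_{j=1}^{t-1}\beta_jG_j\le C_1G_t
\]
for a constant $C_1$. Choose $d_0\le1/4$ with $4C_1d_0\le\log(4/3)$.

We show by induction on $j=1,\dots,t$ that $\Phi_j'/G_j\in[1/4,4]$ on $[-d_0/G_t,d_0/G_t]$. If this holds for the indices $1\le i<j$, then $|\Phi_i(s)-\bar u_i|\le4G_i|s|\le1$ for those indices. The chain rule and \eqref{eq:psi} give
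\[
\Big|\log\frac{\Phi_j'(s)}{G_j}\Big|\le\Big|\log\frac{\psi_0'(s)}{\psi_0'(0)}\Big|+\sum_{i=1}^{j-1}4\beta_iG_i|s|\le\log3+4C_1d_0\le\log4.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:tests}
\emph{Overview.} In each round, a polynomial of degree at most three in the predicted probability detects the miscalibration. We place its roots so that the errors on the signal and on the noise cannot cancel.

\textbf{Test Functions.} Let $P$ be, up to sign, a monic polynomial of degree two or three with all roots in $[0,1]$. Then $|P|\le1$ on $[0,1]$. Expanding in the basis $\chi_j$ shows that $\omega P$ has squared norm at most $(1/8)^2+(3/4)^2+2(3/2)^2+6<16$. The function $e^{-\|x\|^2/2}$ has norm one in the Gaussian RKHS on $\X_a$. So $e^{-\|x\|^2/2}\omega(\phi(u))P(\phi(u))$ is a weak learner of norm at most $4$.

Fix $t$, let $q=\phi(\Phi_t(S))$, and put $\mathcal J(P)=\E[(y-q)\,\omega(q)P(q)]$. The training vertices have total mass at most $n^{-2}$, so
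\[
4\|\Ep(f_t)\|\ge e^{-\delta^2/2}\big(\mathcal J(P)-2n^{-2}\big).
\]
It suffices to find $P$ with $\mathcal J(P)\ge c/N$. Write $q_\pm=\phi(\Phi_t(\pm\sigma))$ and $\zeta=\mu/256$, and note that $\frac12\le\omega\le1$. Since $\Phi_t$ is increasing, signal points with label $1$ have $q>q_+$, and those with label $0$ have $q<q_-$.

\textbf{Case 1: A Noise Score Is Extreme.} Suppose $q_+\ge1-\zeta$; the case $q_-\le\zeta$ is symmetric. Take $P(q)=-(q-\min\{q_-,\frac12\})^2$. The signal with label $0$ and the noise at $-\sigma$ contribute nonnegatively. The noise at $\sigma$ contributes at least $\mu\cdot\frac12\cdot4^{-3}=2\zeta$. The signal with label $1$ has residual at most $\zeta$, so it contributes at least $-\zeta$. Hence $\mathcal J(P)\ge\zeta$.

In the remaining cases, $\zeta<q_-<q_+<1-\zeta$, so $|\Phi_t(\pm\sigma)|\le C$. Any score at distance at least $d_0/32$ from $\Phi_t(\sigma)$ then has a probability at distance at least $c$ from $q_+$.

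\textbf{Case 2: Moderate Dilation, $4\sigma G_t\le d_0$.} Since $2^N\sigma G_t=G_t\ge\frac12>d_0$, some signal score $s=2^j\sigma\ge4\sigma$ satisfies $d_0/2<sG_t\le d_0$. By Lemma~\ref{lem:dist},
\[
d_0/16\le\Phi_t(s)-\Phi_t(\sigma)\le1 .
\]
Take $P(q)=(q-q_-)^2(q-q_+)$. It vanishes on the noise and has the sign of the residual on all of the signal. On the event $S=s$, both $1-q$ and $P(q)$ are at least $c$. Hence $\mathcal J(P)\ge c\mu/N$.

\textbf{Case 3: Large Dilation, $4\sigma G_t>d_0$.} Let $\tau\le t$ be the first round with $4\sigma G_\tau>d_0$. For large $n$ we have $\tau\ge1$, and so $2\sigma G_\tau\le3\sigma G_{\tau-1}\le d_0$. By Lemma~\ref{lem:dist}, consecutive points among
\[
\Phi_\tau(-2\sigma)<\Phi_\tau(-\sigma)<\Phi_\tau(\sigma)<\Phi_\tau(2\sigma)
\]
are at least $\sigma G_\tau/4\ge d_0/16$ apart. By Lemma~\ref{lem:sep}, these distances never decrease, so the same holds in round $t$. Thus $\Phi_t(\sigma)\ge d_0/32$ or $\Phi_t(-\sigma)\le-d_0/32$. By symmetry, assume the former, and take
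\[
P(q)=(q-q_-)^2\big(q-\phi(\Phi_t(2\sigma))\big).
\]
The signal contributes nonnegatively, and the noise at $-\sigma$ contributes zero. For the noise at $\sigma$, both $\frac12-q_+$ and $P(q_+)$ are at most $-c$. Hence $\mathcal J(P)\ge c$.

One of the three cases applies in every round, and $N=\Theta(\log n)$. \qed

\subsection{Proof of Theorem~\ref{thm:ball}}\label{app:ball}
\emph{Overview.} The distribution has a noisy part on the vertices and a deterministic part on $z_\pm$. The two parts interact only through the multiplier $\lambda_t$. We first show that the noisy part overfits within $T_*$ rounds, provided that the other part uses little of the norm budget. We then show that the other part does use little, and stays miscalibrated until round $T_*$.

\textbf{The Distribution.} Let
\[
H_0=\tfrac12\phi(-1)^{2\gamma}\phi'(1),\qquad\mu=\min\{1/2,\,H_0B/8\},\qquad\pi=(1-\mu)/2,\qquad\sigma=\delta/n .
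\]
Each of $z_\pm$ has probability $\pi$, label $0$, and initial score $\pm\varepsilon$, where $\varepsilon\in(0,1/2]$ is chosen below. With the remaining probability $\mu$, we draw a \emph{noise} point: $x$ is uniform on $2n^3$ vertices, and $y$ is an independent fair coin. Set $f_0=\sigma$ on half of these vertices, $f_0=-\sigma$ on the other half, and $f_0=0$ off the support.

With probability at least $1-1/n$, the following hold. The noise points in the sample are distinct and number at most $2\mu n$. Each of the four combinations of initial score and label occurs among them at least $\mu n/8$ times. The empirical frequencies $\hat\pi_\pm$ of $z_\pm$ are within $n^{-1/3}$ of $\pi$. We work on this event.

Write $\theta_t=(w_t,s_t,\xi_t)\in\ell_2\oplus\R\oplus\R$. The first component of the right-hand side of \eqref{eq:kkt} is nonzero, because the noise points are orthogonal. Hence $\|\theta_t\|=B$ and $0<\lambda_t\le1/B$. Since $V(f_0)\le1$, \eqref{eq:descent} gives
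\begin{equation}\label{eq:sumlambda}
\sum_{t\ge0}\lambda_t\le1/(\eta B^2).
\end{equation}
Call round $t$ \emph{calm} if $|\xi_t|\le B/2$. In a calm round, $\|(w_t,s_t)\|\ge B/2$. Only noise points contribute to the first two components of \eqref{eq:kkt}, so a calm round also has $\lambda_t\le4\mu/B\le H_0/2$.

\textbf{The Noisy Training Points.} Let $r_t$ be the vector of residuals $r_{t,i}$ of the noise points. By \eqref{eq:kkt}, with sums over these points,
\begin{equation}\label{eq:ratio}
\langle w_t,x_i\rangle=\delta\|w_t\|\frac{r_{t,i}}{\|r_t\|_2},\qquad\frac{s_t}{\|w_t\|}=\frac{\sum_ir_{t,i}(\phi(u_{t,i})-\frac12)}{\delta\|r_t\|_2}.
\end{equation}
Assume that round $0$ is calm. By the Cauchy--Schwarz inequality, $|s_0|\le B\sigma\sqrt n/\delta=B/\sqrt n$. Thus $\|w_0\|\ge B/4$. Since $|r_{0,i}|\ge\phi(-1-B)$ and $\|r_0\|_2\le\sqrt n$, the first round moves each noise point toward its label by at least $c\delta/\sqrt n-\sigma$. As $\sigma=\delta/n$, we obtain, at $t=1$,
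\begin{equation}\label{eq:margin}
(2y_i-1)\,u_{t,i}\ge c\,\delta/\sqrt n\qquad\text{for all noise points }i.
\end{equation}
Whenever \eqref{eq:margin} holds, \eqref{eq:ratio} gives $s_t\ge0$, and both terms of the update move each point toward its label. So \eqref{eq:margin} and $s_t\ge0$ hold for all $t\ge1$.

A noise point with score $u$ and label $y$ has a residual $r$ that solves
\[
r=y-\phi\big(u+s_t(\phi(u)-\tfrac12)+\delta^2r/(n\lambda_t)\big).
\]
The solution is unique, because the right-hand side decreases in $r$. By induction, noise points with the same initial score and label always have the same score and residual. It follows that $\|r_t\|_1\ge\frac{\mu n}8\|r_t\|_\infty\ge\frac{\mu\sqrt n}8\|r_t\|_2$. Substituting this and \eqref{eq:margin} into \eqref{eq:ratio} gives $s_t\ge c\|w_t\|$. Therefore $s_t\ge c_2$ in every calm round $t\ge1$, where the constant $c_2>0$ does not depend on $\varepsilon$.

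\textbf{The Unseen Vertices.} An unseen noise vertex is orthogonal to every $w_t$. Its score is thus $\pm v_t$, where
\[
v_0=\sigma,\qquad v_{t+1}=v_t+\eta s_t(\phi(v_t)-\tfrac12).
\]
We have $v_1\ge\sigma/2$, and $v_t$ is nondecreasing from then on. Since $\phi(v)-\frac12\ge v/5$ on $[0,1]$, a calm round $t\ge1$ with $v_t\le1$ has $v_{t+1}\ge(1+\eta c_2/5)v_t$. Define
\[
T_*=1+\Big\lceil\frac{\log(2/\sigma)}{\log(1+\eta c_2/5)}\Big\rceil=\Theta(\log n).
\]
If all rounds before $T_*$ are calm, then $v_t\ge1$ for all $t\ge T_*$. The second component of $\Ep(f_t)$ equals $-\E[(\phi(f_t(x))-\frac12)^2\,\mathbf 1\{x\in\X_a\}]$, and the unseen noise vertices have mass at least $\mu/2$. So $\|\Ep(f_t)\|\ge\mu/50$ for all $t\ge T_*$. This proves part 2, once calmness is established.

\textbf{The Two-Point Recursion.} Write $f_t(z_\pm)=u_\pm=m_t\pm d_t$, so that $m_0=0$ and $d_0=\varepsilon$. The third component of \eqref{eq:kkt} says that $\xi_t$ solves
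\[
\lambda_t\xi+\hat\pi_+\phi(u_+)^\gamma\,\phi\big(u_++\xi\phi(u_+)^\gamma\big)-\hat\pi_-\phi(u_-)^\gamma\,\phi\big(u_--\xi\phi(u_-)^\gamma\big)=0 .
\]
Regard $m_t,d_t\in[-1,1]$, $\lambda_t\in[0,1/B]$ and $\hat\pi_\pm\in[1/8,1]$ as free parameters. The left-hand side has a positive derivative in $\xi$ and takes both signs. By the implicit function theorem, its unique root is a smooth function on this compact set. When $\hat\pi_+=\hat\pi_-=\pi$, the root is odd in $d_t$. In that case, the partial derivatives of the left-hand side in $\xi$ and $d_t$ at $\xi=d_t=0$ are
\[
\lambda_t+H_t\quad\text{and}\quad\frac{(\gamma+1)H_t}{\phi(m_t)^\gamma},\qquad\text{where }H_t=2\pi\phi(m_t)^{2\gamma}\phi'(m_t)\ge H_0 .
\]
Taylor's theorem therefore gives, uniformly over the parameters,
\[
\xi_t=-\frac{(\gamma+1)H_t}{(\lambda_t+H_t)\phi(m_t)^\gamma}\,d_t+O\big(|d_t|^3+n^{-1/3}\big).
\]
The update adds $\pm\eta\xi_t\phi(u_\pm)^\gamma$ to $u_\pm$. Since $\eta(\gamma+1)=2$, we obtain
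\begin{equation}\label{eq:flip}
d_{t+1}=-\frac{H_t-\lambda_t}{H_t+\lambda_t}\,d_t+O\big(|d_t|^3+n^{-1/3}\big),\qquad m_{t+1}=m_t+O\big(d_t^2+n^{-1/3}\big).
\end{equation}

\textbf{The Oscillation Persists.} Take $\varepsilon=c_3/\sqrt{T_*}$ for a small constant $c_3$. For large $n$, we have $n^{-1/3}\le\varepsilon^3$. The factor multiplying $d_t$ in \eqref{eq:flip} is at most one in absolute value. By induction, for $t\le T_*$,
\[
|d_t|\le\varepsilon+Ct\varepsilon^3\le2\varepsilon,\qquad|m_t|\le Ct\varepsilon^2\le1,
\]
where $C$ does not depend on $c_3$. Hence $|\xi_t|\le C\varepsilon\le B/2$. All these rounds are calm, which completes part 2.

Calmness also gives $\lambda_t\le H_0/2$, so $(H_t-\lambda_t)/(H_t+\lambda_t)\ge e^{-3\lambda_t/H_0}$. By \eqref{eq:sumlambda} and \eqref{eq:flip}, for $t\le T_*$,
\[
|d_t|\ge\varepsilon\big(e^{-3/(H_0\eta B^2)}-Cc_3^2\big)\ge c\,\varepsilon
\]
if $c_3$ is small enough. The third component of $\Ep(f_t)$ is $\pi(\phi(u_-)^{\gamma+1}-\phi(u_+)^{\gamma+1})$, whose absolute value is at least $c|d_t|$. This proves part 1.

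Finally, inequality \eqref{eq:ballsum} below gives $\sum_t\|\Eh(f_t)\|^2\le C$. Some $t\in[T_*,2T_*]$ thus has $\|\Eh(f_t)\|\le C/\sqrt{T_*}$, and part 3 follows from part 2. \qed

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}
\emph{Overview.} We prove uniform convergence over predictors of bounded path length. We then bound the path length and the empirical error for each oracle. Constants in this appendix depend only on the parameters listed in Theorem~\ref{thm:upper}, and we may assume $L_b>0$.

\subsection{Uniform Convergence}
Let $\Lambda=(\log n)/(8L_b)$ and $T\le\log^2n$. Let $\mathcal F$ be the set of predictors obtained from $f_0$ by $T$ updates $f\leftarrow f+\langle v_t,b(\cdot,f(\cdot))\rangle$ with $v_t\in\Hs$ and $\sum_t\|v_t\|\le\Lambda$.

\begin{lemma}\label{lem:unif}
With probability at least $1-1/n$, $\ \sup_{f\in\mathcal F}\|\Ep(f)-\Eh(f)\|\le Cn^{-1/8}\log^2n$.
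\end{lemma}
\begin{proof}
Put $\beta=n^{-1/4}$, and fix a sample.

\textbf{Covering One Round.} We recall the perceptron argument of \citet{zhang2002}. Let $b_1,\dots,b_n\in\Hs$ have norm at most one, and let $\|v\|\le r$. Start from $v'=0$. While $|\langle v-v',b_i\rangle|>\beta$ for some $i$, add $\pm\beta b_i$ to $v'$, with the sign of this inner product. Each step lowers $\|v-v'\|^2$ by at least $\beta^2$. So the vectors $(\langle v,b_i\rangle)_{i\le n}$ have a $\beta$-cover in $\|\cdot\|_\infty$ of size at most $(2n+1)^{r^2/\beta^2}$.

\textbf{Covering All Rounds.} Given an approximate score vector $\tilde f\in\R^n$, cover the next update in this way, with $b_i=b(x_i,\tilde f_i)$ and $r=\Lambda$. By (K1), the approximation errors satisfy $\epsilon_0=0$ and $\epsilon_{t+1}\le(1+L_b\|v_t\|)\epsilon_t+\beta$. Hence $\epsilon_T\le T\beta e^{L_b\Lambda}\le n^{-1/8}\log^2n$. Now consider the $[-1,1]$-valued functions
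\[
(x,y)\mapsto(y-\phi(f(x)))\,\langle\theta,b(x,f(x))\rangle,\qquad f\in\mathcal F,\quad\|\theta\|\le1 .
\]
One more cover, with $r=1$, approximates their values on the sample within $(L_b+\frac14)\epsilon_T+\beta$. The number $\mathcal N$ of approximating vectors satisfies
\[
\log\mathcal N\le(T\Lambda^2+1)\beta^{-2}\log(2n+1)\le C\sqrt n\log^5n,
\]
and we may clip these vectors to $[-1,1]^n$.

\textbf{From Covers to Deviations.} We use two standard facts \citep[Chapter 3]{mohri2018}. First, $\mathcal N$ vectors in $[-1,1]^n$ have Rademacher average at most $\sqrt{2\log\mathcal N/n}$. Second, for a class of $[-1,1]$-valued functions, with probability at least $1-1/n$, no population mean exceeds its sample mean by more than twice the expected Rademacher average plus $\sqrt{2\log n/n}$. By the first fact and the cover, our class has Rademacher average at most $Cn^{-1/8}\log^2n$ on every sample. The second fact gives the lemma, since the supremum over $\|\theta\|\le1$ of the deviation is $\|\Ep(f)-\Eh(f)\|$.
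\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
By (K2), $V(f_0)\le F+1$.

\textbf{Ridge Oracle.} Summing \eqref{eq:descent} gives $\sum_t\|\theta_t\|^2\le(F+1)/(\eta\lambda)$. By the Cauchy--Schwarz inequality, $\eta\sum_{t<T}\|\theta_t\|\le C\sqrt T$. This is at most $\Lambda$ when $T=\lfloor c\log^2n\rfloor$ and $c\le1$ is small enough. By \eqref{eq:kkt} and $\phi'\le1/4$, we have $\|\Eh(f_t)-\lambda\theta_t\|\le\|\theta_t\|/4$. Hence $\sum_t\|\Eh(f_t)\|^2\le C$.

\textbf{Ball Oracle.} The path length is at most $\eta BT$, which is at most $\Lambda$ when $T=\lfloor c\log n\rfloor$ and $c$ is small enough. Let $\tau=\min\{1,B\}$. The vector $\tau\Eh(f_t)$ is feasible, and $V_t$ is $\frac14$-smooth with gradient $-\Eh(f_t)$ at zero. So $V_t(\theta_t)\le V(f_t)-\frac\tau2\|\Eh(f_t)\|^2$. By convexity, the step of size $\eta$ achieves at least an $\eta$ fraction of this decrease. Therefore
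\begin{equation}\label{eq:ballsum}
\sum_{t\ge0}\|\Eh(f_t)\|^2\le\frac{2V(f_0)}{\eta\tau}.
\end{equation}

\textbf{Conclusion.} For both oracles, $\|\Eh(f_{t^*})\|\le C/\sqrt T$. Padding with zero updates shows that $f_{t^*}\in\mathcal F$. By Lemma~\ref{lem:unif}, with probability at least $1-1/n$,
\[
\|\Ep(f_{t^*})\|\le C/\sqrt T+Cn^{-1/8}\log^2n .
\]
Substituting the two values of $T$ proves the theorem. \qed

\end{document}
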